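# Sampling with overlapping heat kernels: exact variance and the critical separation of centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the determinantal sampler spanned by $n$ heat kernels of width $h$ on a closed Riemannian manifold, with centers more than $r$ apart. Its variance reduction is known when $r$ is a large multiple of $h$. We determine how much the kernels may overlap. For a smooth metric and $r\gtrsim h/\sqrt{\log(1/h)}$, the linear statistic of a $C^1$ observable has variance $h^2\sum_z|\nabla f(z)|^2+o(nh^2)$, where the sum runs over the centers. For a real-analytic metric, this formula holds whenever $r\gg h^2$. In dimension at least two, neither scale can be lowered. Between the two scales, the worst smooth metric gives variance of order $nh^2/r$, up to a logarithmic factor. The worst-case variance exponent therefore jumps at $r\asymp h/\sqrt{\log(1/h)}$, and analyticity removes the jump.

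## 1 Introduction

A determinantal point process (DPP) can have linear statistics that fluctuate much less than those of an independent sample, which makes it useful for numerical integration [1]. The gain depends on the kernel. On an $m$-dimensional manifold, the projection onto the first $n$ Laplace eigenfunctions gives variance $O(n^{1-1/m})$ for Lipschitz observables [15]. Wavelet kernels in Euclidean space improve this to $O(n^{1-2/m})$ [14]. Gupta, Tran and Ghosh [7] obtain the latter rate on manifolds and geometric graphs by projecting onto spectral wavelets or heat kernels of width $h$, placed at $ah$-separated centers.

The constant $a$ in [7] must be large. The Gram matrix is then close to diagonal, so localization survives orthogonalization. For small $a$, the smallest eigenvalue of the normalized Gram matrix can be as small as $e^{-c/a^2}$, and this argument is unavailable. Related work treats projections built from kernels of finite smoothness [9] and the flat limit of DPPs on a fixed set of points [2]. It does not describe the variance for many overlapping heat kernels. We ask whether this ill-conditioning affects the sampler at all, and if so, at which separation.

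The answer depends on the regularity of the metric. Down to a critical separation, overlap has no effect on the leading term of the variance. The critical value of $a$ is of order $1/\sqrt{\log(1/h)}$ for smooth metrics and of order $h$ for analytic metrics. Our proofs use no pointwise bounds on the projection kernel. They rest on the invariance of the span of heat kernels under $e^{h^2\Delta}fe^{-h^2\Delta}$, which turns the variance into the trace of a commutator. On spheres, such conjugated multiplication operators are the annihilation operators of Hall and Mitchell [8]. The trace argument comes from the theory of hyponormal operators [3].

## 2 Heat kernel DPPs on manifolds

Let $(\mathcal M,g)$ be a smooth, connected, closed Riemannian manifold of dimension $m$, with geodesic distance $d$. Put $L=-\Delta$, and let $p_t$ be the kernel of $e^{-tL}$ with respect to Riemannian volume. A set $\mathcal Z\subset\mathcal M$ is *$r$-separated* if distinct points of it are more than $r$ apart. Observables are real-valued, and $[f]_s=\sup_{x\ne y}|f(x)-f(y)|/d(x,y)^s$.

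**Definition 2.1.** Let $h>0$ and let $\mathcal Z$ consist of $n$ points. Let $\Pi$ be the orthogonal projection onto
$$H=\operatorname{span}\{p_{h^2}(\cdot,z):z\in\mathcal Z\},$$
and let $K$ be its kernel. The DPP $\mathcal S$ with kernel $K$ is the *heat kernel DPP* with centers $\mathcal Z$ at scale $h$.

This is the process of [7, Section 2] for the single filter $e^{-\lambda}$. It has exactly $n$ points, since $e^{-h^2L}$ is injective on distributions. The linear statistic $\mathcal S(f)=\sum_{x\in\mathcal S}f(x)$ satisfies
$$\operatorname{Var}[\mathcal S(f)]=\frac12\iint|f(x)-f(y)|^2|K(x,y)|^2\,dx\,dy=\|(I-\Pi)f\Pi\|_{\rm HS}^2.\tag{1}$$

### 2.1 A Euclidean identity

The same definition makes sense in $\mathbb R^m$, where no separation is needed.

**Proposition 2.1.** *For every $h>0$ and every $n$-point set $\mathcal Z\subset\mathbb R^m$,*
$$\iint|x-y|^2|K(x,y)|^2\,dx\,dy=2mnh^2 .$$
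*Consequently, $\operatorname{Var}[\mathcal S(f)]\le\frac12n(2mh^2)^s[f]_s^2$ for $0<s\le1$.*

This identity also follows from a fact familiar in nuclear physics: the center of mass factors out of a Slater determinant of Gaussians with a common width (see [10] for these wave functions). A manifold has no such factorization, and we next determine when the identity survives asymptotically.

### 2.2 Smooth metrics

**Theorem 2.2 (Variance for smooth metrics).** *Fix $b>0$. There are $h_0,C>0$, depending only on $(\mathcal M,g)$ and $b$, with the following property. Let $h\le h_0$, and let $\mathcal Z$ be $r$-separated with*
$$r\ge\frac{b\,h}{\sqrt{\log(1/h)}}.$$
*Then, for $0<s\le1$ and every $s$-Hölder function $f$,*
$$\operatorname{Var}[\mathcal S(f)]\le Cnh^{2s}[f]_s^2.\tag{2}$$
*Moreover, for each $f\in C^1(\mathcal M)$, uniformly over these center sets as $h\to0$,*
$$\operatorname{Var}[\mathcal S(f)]=h^2\sum_{z\in\mathcal Z}|\nabla f(z)|^2+o(nh^2).\tag{3}$$
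*For $f\in C^\infty(\mathcal M)$, the error is $O(nh^3\log(1/h))$.*

The leading term in (3) is the one obtained by moving each center by an independent Gaussian vector of covariance $h^2I$. The repulsion between the points does not enter it.

For a maximally $ah$-separated set we have $n\asymp(ah)^{-m}$, so (2) reads
$$\operatorname{Var}[\mathcal S(f)]\lesssim a^{-2s}n^{1-2s/m}[f]_s^2.$$
For the heat filter, the Hölder bound of [7, Theorem 2.1] thus holds for every fixed $a>0$.

### 2.3 Analytic metrics

**Theorem 2.3 (Variance for analytic metrics).** *Suppose that $(\mathcal M,g)$ is real-analytic. There are $b_0,h_0,C>0$ such that (2) holds for every $h\le h_0$ and every $r$-separated set with $r\ge b_0h^2$. For each $f\in C^1(\mathcal M)$, formula (3) holds uniformly over $r$-separated sets as $h\to0$ and $r/h^2\to\infty$.*

**Remark 2.1 (From wavelet rates to spectral rates).** Take maximally $h^{1+\theta}$-separated centers with $0\le\theta<1$. For nonconstant $f\in C^1$, Theorem 2.3 gives
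$$\operatorname{Var}[\mathcal S(f)]\asymp n^{1-2/((1+\theta)m)}.$$
Every exponent between the rate of [7] and the rate of [15] occurs.

The scale $h^2$ cannot be lowered in (3), even for a flat metric. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Proposition 2.4.** *On the flat torus $\mathbb T^m$, let $\mathcal Z$ be the grid of spacing $2\pi/N$, where $N\ge3$ is odd and $Nh^2\ge1$. Then $\operatorname{Var}[\mathcal S(\cos x_1)]\le Cn/N$, with $C$ absolute.*

Here the leading term of (3) equals $nh^2/2$, so (3) fails once $Nh^2$ exceeds a fixed constant.

## 3 Smooth metrics below the critical separation

For general smooth metrics, we have the following bound at every separation.

**Theorem 3.1 (Upper bound).** *There are $h_0,C>0$, depending only on $(\mathcal M,g)$, such that for $h\le h_0$, $0<r\le1$, every $r$-separated set and every Lipschitz $f$,*
$$\operatorname{Var}[\mathcal S(f)]\le C\,\frac{nh^2}{r}\,[f]_1^2 .$$

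This loses a factor $1/r$ relative to (2). The loss occurs as soon as $r$ leaves the range of Theorem 2.2.

**Theorem 3.2 (Sharpness).** *Let $m\ge2$, and let $r(h)$ satisfy*
$$\frac{r(h)}{h^2}\to\infty,\qquad \frac{r(h)\sqrt{\log(1/h)}}{h}\to0\qquad(h\to0).$$
*There exist a $C^\infty$ metric on $\mathbb T^m$, a function $f\in\{\cos x_1,\sin x_1\}$, scales $h_j\to0$, and $r_j$-separated sets of cardinality $n_j\asymp r_j^{-m}$, where $r_j=r(h_j)$, such that*
$$\operatorname{Var}[\mathcal S_j(f)]\ge\frac{n_jh_j^2}{r_j\log^2(h_j/r_j)}.$$
*The metric can be taken arbitrarily $C^\infty$-close to the flat one. The center sets are square grids, and for $m=2$ they are maximally $r_j$-separated.*

For $m\ge2$ and Lipschitz observables, the worst-case orders of the variance are therefore as follows.

| Separation | Analytic metrics | Smooth metrics |
|---|---|---|
| $r\gtrsim h/\sqrt{\log(1/h)}$ | $nh^2$ | $nh^2$ |
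| $h^2\ll r\ll h/\sqrt{\log(1/h)}$ | $nh^2$ | $nh^2/r$, up to $\log^2(h/r)$ |

**Remark 3.1 (The jump).** Let $n\asymp r^{-m}$. At $r\asymp h/\sqrt{\log(1/h)}$ the variance is $O(n^{1-2/m}\log n)$. If $r$ is reduced by any diverging factor within the range of Theorem 3.2, the variance can be much larger than $n^{1-1/m}$. The sampler is then worse than the eigenfunction sampler of [15]. For $r=h^{2-o(1)}$ the variance can be $n^{1-o(1)}$, the exponent of independent sampling.

**Remark 3.2 (Scope).** We do not treat graphs, other filters, Sobolev observables, or the lower bounds on $K(x,x)$ used for quadrature weights in [7]. We also do not know whether (2) holds on every analytic manifold when $r\ll h^2$.

## Appendix A. Proofs from Section 2

Throughout the appendices, put
$$t=h^2,\qquad \tau=t/r^2,\qquad Q=I-\Pi,\qquad P_\Lambda=\mathbf 1_{[0,\Lambda]}(\sqrt L).$$
We write $\|\cdot\|$ for the $L^2$ norm or the operator norm, and $\|u\|_{(j)}=\|(1+L)^{j/2}u\|$. Fix a smooth even cutoff $0\le\psi\le1$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. An $r$-separated set is also separated at every smaller scale, so we may always decrease $r$.

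Each $u\in H$ is uniquely of the form $u=e^{-tL}\nu$ with $\nu=\sum_zc_z\delta_z$. Put $|\nu|=\sum_z|c_z|$ and define $B_fu=e^{-tL}(f\nu)$. Then
$$B_fH\subset H,\qquad \operatorname{Tr}B_f=\sum_{z\in\mathcal Z}f(z).\tag{4}$$

We use the standard estimates [12]
$$p_s(x,y)\le Cs^{-m/2}e^{-d(x,y)^2/5s},\qquad p_s(x,x)\ge cs^{-m/2},\qquad 0<s\le1.\tag{5}$$
The upper bound implies $\|\nu\|_{(-m)}\le C|\nu|$. The spectral theorem gives $\|e^{-sL}u\|_{(k+j)}\le C_js^{-j/2}\|u\|_{(k)}$ for $j\ge0$. By volume comparison, a ball of radius $kr$ contains at most $Ck^m$ centers for $k\ge1$, and $n\le Cr^{-m}$.

### A.1 Invariant subspaces and conditioning

**Lemma A.1.** *Let $A=X+iY$, where $X,Y$ are symmetric bounded or differential operators. Put*
$$e=\|QA\Pi\|_{\rm HS},\qquad D=\tfrac14\operatorname{Tr}(\Pi[A,A^*]\Pi).$$
*Then both $\|QX\Pi\|_{\rm HS}$ and $\|QY\Pi\|_{\rm HS}$ differ from $\sqrt{\max(D,0)}$ by at most $e$.*

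*Proof.* We have $4D=\|A^*\Pi\|_{\rm HS}^2-\|A\Pi\|_{\rm HS}^2$. The blocks $\Pi A\Pi$ and $\Pi A^*\Pi$ are adjoint, so they have equal Hilbert–Schmidt norms. Hence $\|QA^*\Pi\|_{\rm HS}^2=4D+e^2$. Apply the triangle inequality to $2X=A+A^*$ and $2iY=A-A^*$. ∎

Part (i) of the next lemma is an estimate of the type in [13]. Part (iii) uses the truncation method of [5].

**Lemma A.2.** *Suppose that $t\le1/3$ and $\tau\ge\log(1/t)$. There are constants $C_*$, $C_j$ and $C_\rho$ such that the following hold for every $u=e^{-tL}\nu\in H$.*

*(i) $|\nu|\le e^{C_*\tau}\|u\|$.*

*(ii) For each $j\ge0$, $\|(I-P_{C_j/r})u\|_{(j)}\le t\|u\|$. In particular, $\|u\|_{(j)}\lesssim_j r^{-j}\|u\|$.*

*(iii) Put $\rho=C_\rho t/r$ and*
$$\theta(\lambda)=\int_{\mathbb R}\psi(3s/\rho)\frac{e^{-s^2/4t}}{\sqrt{4\pi t}}\cos(s\lambda)\,ds,\qquad \tilde p_z=\theta(\sqrt L)\delta_z.$$
*Then $\tilde p_z$ is supported in $\overline B(z,\rho)$ and depends only on the metric near that ball. The $\tilde p_z$ are linearly independent, and the projection $\widetilde\Pi$ onto their span $\widetilde H$ satisfies $\|\widetilde\Pi-\Pi\|\le t$.*

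*The constant $C_\rho$ may be any sufficiently large number, with a threshold depending only on $m$, the constants in (5), and the volume comparison constants.*

*Proof.* (i) Put $G(s)=\sum_{z,z'}c_z\overline{c_{z'}}\,p_s(z,z')$. For $s\le r^2$, packing and (5) give
$$\sum_{z'\ne z}p_s(z,z')\le Cs^{-m/2}e^{-r^2/10s}.$$
For a small fixed $\beta>0$, diagonal dominance therefore yields
$$G(\beta r^2)\asymp G(2\beta r^2)\asymp r^{-m}\sum_z|c_z|^2.$$
By the spectral theorem,
$$G(2\beta r^2)\le\|P_\Lambda\nu\|^2+e^{-\beta r^2\Lambda^2}G(\beta r^2).$$
Taking $\Lambda$ to be a large fixed multiple of $1/r$, we obtain $\|P_\Lambda\nu\|^2\gtrsim r^{-m}\sum_z|c_z|^2\gtrsim|\nu|^2$. Now use $\|u\|\ge e^{-t\Lambda^2}\|P_\Lambda\nu\|$ and $\tau\ge1$.

(ii) For any $\Lambda$,
$$\|(I-P_\Lambda)u\|_{(j)}\le e^{-t\Lambda^2/2}\|e^{-tL/2}\nu\|_{(j)}\lesssim_j e^{-t\Lambda^2/2}\,t^{-(j+m)/2}e^{C_*\tau}\|u\|.$$
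For $\Lambda=C_j/r$ we have $t\Lambda^2=C_j^2\tau$. Since $1/t\le e^\tau$, a large $C_j$ suffices.

(iii) The support and locality statements follow from finite propagation speed for $\cos(s\sqrt L)$. Without the cutoff, the integral defining $\theta$ equals $e^{-t\lambda^2}$. The difference is an integral over $|s|\ge2\rho/3$, where $\rho\ge\sqrt t$. Integrating by parts up to $2m$ times gives
$$(1+\lambda^2)^m|\theta(\lambda)-e^{-t\lambda^2}|\le Ct^{-m}e^{-\rho^2/20t}.$$
Since $\rho^2/t=C_\rho^2\tau$, part (i) implies $\|\theta(\sqrt L)\nu-u\|\le t\|u\|$ for large $C_\rho$. Thus $\dim\widetilde H=n$. For projections of equal finite rank, $\|\widetilde\Pi-\Pi\|=\|(I-\widetilde\Pi)\Pi\|$, which is at most $t$. ∎

**Lemma A.3.** *Suppose that, for a family of scales and center sets, $\operatorname{Var}[\mathcal S(f_k)]\le Cnt$ for the coordinates $f_k$ of a fixed smooth embedding $F:\mathcal M\to\mathbb R^p$. Then (2) holds for this family. If (3) also holds on a dense subset of $C^1(\mathcal M)$, it holds on all of $C^1(\mathcal M)$.*

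*Proof.* Since $d(x,y)\lesssim|F(x)-F(y)|$, identity (1) gives $\iint d^2|K|^2\lesssim nt$. As $\iint|K|^2=n$, Jensen's inequality gives $\iint d^{2s}|K|^2\lesssim nt^s$, and (2) follows. Both $\operatorname{Var}[\mathcal S(f)]^{1/2}$ and $(t\sum_z|\nabla f(z)|^2)^{1/2}$ are then seminorms bounded by $C\sqrt{nt}\,\|\nabla f\|_\infty$. The second assertion follows by approximation. ∎

### A.2 Proofs of Propositions 2.1 and 2.4

*Proof of Proposition 2.1.* The operator $A=x_k+2t\partial_k$ satisfies $Ap_t(\cdot,z)=z_kp_t(\cdot,z)$ and $[A,A^*]=4t$. Its symmetric part is $x_k$. Lemma A.1, applied on Schwartz functions with $e=0$, gives $\operatorname{Var}[\mathcal S(x_k)]=nt$. Sum (1) over $k$ to obtain the identity, and apply Jensen's inequality to obtain the bound. ∎

*Proof of Proposition 2.4.* First let $m=1$. The space $H$ has the orthogonal basis
$$\sum_{l\in\mathbb Z}e^{-t(k+lN)^2}e^{i(k+lN)x},\qquad|k|<N/2.$$
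Let $P$ project onto the frequencies $|k|<N/2$. Since $(k+lN)^2-k^2\ge|l|N(N-2|k|)$ and $tN\ge1$,
$$\tfrac12\|\Pi-P\|_{\rm HS}^2=\|(I-P)\Pi\|_{\rm HS}^2\le\sum_{|k|<N/2}\ \sum_{l\ne0}e^{-2|l|(N-2|k|)}\le C.$$
Also $\|(I-P)(\cos x)P\|_{\rm HS}^2=1/2$, so the variance is bounded. In dimension $m$ the projection is a tensor product, and the variance is multiplied by $N^{m-1}=n/N$. ∎

### A.3 Proof of Theorem 2.2

Decrease $r$ so that $\tau=\max(1,b^{-2})\log(1/t)$. Then $e^{C_*\tau}$ is a fixed power of $1/t$.

Let $f$ be smooth. Define $D_0=f$ and $D_{j+1}=[D_j,L]$, so that $D_j$ is a differential operator of order at most $j$. The operator $D_1=2\nabla f\cdot\nabla+\Delta f$ is skew-symmetric. Hence $A_f=f+tD_1$ has symmetric part $f$, and
$$[A_f,A_f^*]=2t[D_1,f]=4t|\nabla f|^2.\tag{6}$$

We compare $A_f$ with $B_f$. For $u=e^{-tL}\nu\in H$, put $\Gamma(s)=e^{-sL}fe^{-(t-s)L}\nu$ for $0\le s\le t$. Then
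$$\Gamma(t)=B_fu,\qquad \Gamma^{(j)}(s)=e^{-sL}D_je^{-(t-s)L}\nu .$$
One of $s$ and $t-s$ is at least $t/2$, so $\|\Gamma^{(k)}(s)\|\lesssim_k t^{-(k+m)/2}|\nu|$. Taylor's formula at $s=0$ and Lemma A.2(i)–(ii) give
$$\|B_fu-A_fu\|\lesssim_k\Big(\sum_{j=2}^{k-1}(t/r)^j+t^{(k-m)/2}e^{C_*\tau}\Big)\|u\|.$$
Since $(t/r)^2=t\tau$, a sufficiently large fixed $k$ yields
$$\|(A_f-B_f)\Pi\|\le Ct\log(1/t).\tag{7}$$

By (4), $\|QA_f\Pi\|_{\rm HS}\le C\sqrt n\,t\log(1/t)$. Lemma A.1 and (6) now give
$$\operatorname{Var}[\mathcal S(f)]=t\operatorname{Tr}(\Pi|\nabla f|^2)+O\big(nt^{3/2}\log(1/t)\big).$$
Apply (7) to the function $\varphi=|\nabla f|^2$ and take the real part of the trace. By (4),
$$\operatorname{Tr}(\Pi\varphi)=\sum_z\varphi(z)+O\big(nt\log(1/t)\big).$$
This proves (3) for smooth $f$, with the stated error. Lemma A.3 completes the proof. ∎

### A.4 Proof of Theorem 2.3

When $r$ is close to $t$, a finite Taylor expansion no longer suffices. We identify $B_f$ with a semiclassical operator, using $t$ as the semiclassical parameter.

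**Analytic and semiclassical inputs.** We use Boutet de Monvel's theorem [4], proved in [11, 16]. For small $\sigma>0$, holomorphic extension of $e^{-\sigma\sqrt L}u$ defines an isomorphism from $L^2(\mathcal M)$ onto the holomorphic functions on the Grauert tube $\mathcal M_\sigma$ with boundary values in $H^{(m-1)/4}(\partial\mathcal M_\sigma)$. A real-analytic $f$ is a bounded multiplier of that space when $\sigma$ is small. Hence
$$e^{\sigma\sqrt L}fe^{-\sigma\sqrt L}\ \text{ is bounded on }L^2(\mathcal M).\tag{8}$$

Let $\operatorname{Op}$ be a quantization of $C_c^\infty(T^*\mathcal M)$ in which the fiber variable $\eta$ corresponds to $-it\nabla$ and real symbols give self-adjoint operators. Set $\operatorname{Op}(1)=I$, and identify vectors with covectors. We use the following standard facts [17, Chapters 4, 5, 14, 15]:
$$\|\operatorname{Op}(a)\|\le C\sup|a|+O(t^{1/2}),\qquad \operatorname{Op}(a)\operatorname{Op}(a')=\operatorname{Op}(aa')+O(t),$$
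$$[\operatorname{Op}(a),\operatorname{Op}(a')]=-it\operatorname{Op}(\{a,a'\})+O(t^2),\qquad f\chi(t^2L)=\operatorname{Op}\big(f\chi(|\eta|^2)\big)+O(t),$$
where $\chi\in C_c^\infty(\mathbb R)$. The errors are in operator norm. For symbols with fixed support, they are controlled by finitely many derivatives. Egorov's theorem states that, for bounded real $s$,
$$e^{istL}\operatorname{Op}(a)e^{-istL}=\operatorname{Op}(a\circ\phi_s)+O(t),$$
where $\phi_s$ is the Hamiltonian flow of $|\eta|^2$. This flow preserves $|\eta|$ and moves the base point to $\exp_x(2s\eta)$.

For analytic $f$, the function $v\mapsto f(\exp_xv)$ extends holomorphically to a complex ball whose radius is independent of $x$. For small $\varepsilon>0$ we may therefore define
$$a_f(x,\eta)=\psi(|\eta|/\varepsilon)^2\,f(\exp_x(2i\eta)).$$

**Lemma A.4.** *Let $f$ be analytic, and fix a sufficiently small $\varepsilon$. There is $b_\varepsilon$ such that, for small $t$ and $r\ge b_\varepsilon t$,*
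$$\|(\operatorname{Op}(a_f)-B_f)\Pi\|\le Ct^{3/4}.$$

The proof continues Egorov's theorem to complex time. A related continuation is used in [6] to deduce analyticity of a metric from spectral decay.

*Proof.* Put $\Lambda=\varepsilon/t$ and $\Psi=\psi(\sqrt L/\Lambda)$, and consider the entire family
$$\mathcal A(\zeta)=\Psi e^{-\zeta tL}fe^{\zeta tL}\Psi .$$
Let $E_j=\mathbf 1_{[j,j+1)}(\sqrt L)$. By (8) and its adjoint, $\|E_jfE_k\|\le Ce^{-\sigma|j-k|}$. Only $j,k\le3\Lambda$ contribute to $\mathcal A(\zeta)$. For $|\zeta|\le6$, therefore,
$$\|E_j\mathcal A(\zeta)E_k\|\le Ce^{6t(6\Lambda+1)(|j-k|+1)}e^{-\sigma|j-k|}\le C'e^{-\sigma|j-k|/2},$$
provided $\varepsilon\le\sigma/100$ and $t$ is small. By Schur's test, $\mathcal A(\zeta)$ is uniformly bounded on this disc. The same is then true of the holomorphic family
$$\mathcal E(\zeta)=\mathcal A(\zeta)-\operatorname{Op}\big(\psi(|\eta|/\varepsilon)^2f(\exp_x(2i\zeta\eta))\big).$$
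On the imaginary diameter, Egorov's theorem gives $\|\mathcal E(\zeta)\|\le Ct$. In the right half-disc, this diameter has harmonic measure $1-\frac4\pi\arctan\frac16>\frac34$ at $\zeta=1$. The two-constants theorem gives
$$\|\mathcal A(1)-\operatorname{Op}(a_f)\|\le Ct^{3/4}.$$

It remains to compare $\mathcal A(1)$ with $B_f$. For $u=e^{-tL}\nu\in H$, put
$$w=B_fu-\mathcal A(1)u=e^{-tL}f\nu-\Psi e^{-tL}f\Psi\nu .$$
Both $f\nu$ and $f\Psi\nu$ have $\|\cdot\|_{(-m)}$ norm $O(|\nu|)$, so
$$\|(I-P_\Lambda)w\|\le Ct^{-m/2}e^{-t\Lambda^2/2}|\nu|.$$
Next, $P_\Lambda w=e^{-tL}P_\Lambda f(I-\Psi)\nu$, and $I-\Psi$ vanishes at frequencies below $2\Lambda$. The adjoint of (8) gives
$$\|P_\Lambda w\|\le Ce^{\sigma\Lambda}\|e^{-\sigma\sqrt L}(I-\Psi)\nu\|\le C'e^{-\sigma\Lambda/2}|\nu|.$$
Thus $\|w\|\le Ce^{-c_\varepsilon/t}|\nu|$ for some $c_\varepsilon>0$. Decrease $r$ to $b_\varepsilon t$, so that $\tau=1/(b_\varepsilon^2t)$. If $b_\varepsilon^2\ge2C_*/c_\varepsilon$, Lemma A.2(i) gives $\|w\|\le Ce^{-c_\varepsilon/2t}\|u\|$. ∎

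The real part of $a_f$ differs from $f$. We recover $f$ by a chain rule for commutators.

**Lemma A.5.** *Let $G=(G_1,\dots,G_q)$ be fixed real symbols in $C_c^\infty(T^*\mathcal M)$, and let $\Phi(w)=\int\widehat\Phi(\xi)e^{i\xi\cdot w}\,d\xi$ belong to $C_c^\infty(\mathbb R^q)$. Then*
$$\|[\Pi,\operatorname{Op}(\Phi\circ G)]\|_{\rm HS}\le\Big(\int|\xi||\widehat\Phi|\,d\xi\Big)\sum_k\|[\Pi,\operatorname{Op}(G_k)]\|_{\rm HS}+C_\Phi t\sqrt n .$$

*Proof.* Put $X_\xi=\operatorname{Op}(\xi\cdot G)$. Differentiate $e^{-isX_\xi}\operatorname{Op}(e^{is\xi\cdot G})$ in $s\in[0,1]$ and use the product formula. This gives
$$\|\operatorname{Op}(e^{i\xi\cdot G})-e^{iX_\xi}\|\le Ct(1+|\xi|)^{k_0}$$
for a fixed $k_0$. Duhamel's formula gives $\|[\Pi,e^{iX_\xi}]\|_{\rm HS}\le\|[\Pi,X_\xi]\|_{\rm HS}$. Integrate against $|\widehat\Phi|$, using $\|[\Pi,R]\|_{\rm HS}\le2\sqrt n\|R\|$ for the error. ∎

*Proof of Theorem 2.3.* Finite sums of eigenfunctions are analytic and dense in $C^1$. There is therefore an analytic embedding $F=(f_1,\dots,f_p)$, to which we may append any finitely many analytic functions. Write $a_{f_k}=\alpha_k+i\beta_k$ with a common small $\varepsilon$, and put $G=(\alpha,\beta)$.

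By Lemma A.4, Lemma A.1 applies to each $\operatorname{Op}(a_{f_k})$ with $e=O(\sqrt n\,t^{3/4})$. The commutator formula gives $D=O(nt)$. Hence, for every component of $G$,
$$\|[\Pi,\operatorname{Op}(G_k)]\|_{\rm HS}\le C\sqrt{nt}.\tag{9}$$

**Recovering the coordinates.** Near the zero section,
$$\alpha=F(x)+O(|\eta|^2),\qquad \beta=2\,dF_x(\eta)+O(|\eta|^3).$$
For small $\varepsilon$, the map $G$ therefore embeds a neighborhood of $U=\{|\eta|\le\varepsilon\}$. On $U$ we also have $\beta=M(x,\eta)\eta$ with $M$ smooth and injective, so $\eta$ is a combination of the $\beta_k$ with smooth coefficients. Taylor's formula gives, for each fixed $j$,
$$f_j-\alpha_j=\sum_{k,l}(\Phi_{kl}\circ G)\,\beta_k\beta_l\quad\text{on }U,\qquad \Phi_{kl}\in C_c^\infty(\mathbb R^{2p}).$$
For $0<\gamma\le\varepsilon/3$, define
$$\Phi_\gamma(v,w)=\chi(w/\gamma)\sum_{k,l}\Phi_{kl}(v,w)w_kw_l,$$
where $\chi\in C_c^\infty(\mathbb R^p)$ equals $1$ on a large fixed ball. Then $\Phi_\gamma\circ G=f_j-\alpha_j$ on $\{|\eta|\le3\gamma\}$. The Fourier transform of $\chi(w/\gamma)w_kw_l$ has total mass $O(\gamma^2)$ and first absolute moment $O(\gamma)$. Convolving with $\widehat\Phi_{kl}$ gives $\int|\xi||\widehat\Phi_\gamma|\le C\gamma$.

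Suppose that $r\ge b_\gamma t$, with $b_\gamma\ge b_\varepsilon$ large. Lemma A.2(ii), applied with separation $b_\gamma t$, gives
$$\|(I-\psi(t\sqrt L/\gamma))\Pi\|\le t.\tag{10}$$
Inserting this cutoff and using the product formula, we find
$$\big(f_j-\operatorname{Op}(\alpha_j)-\operatorname{Op}(\Phi_\gamma\circ G)\big)\Pi=O_\gamma(t).$$
Lemma A.5 and (9) now yield
$$\|Q(f_j-\operatorname{Op}(\alpha_j))\Pi\|_{\rm HS}\le C\gamma\sqrt{nt}+C_\gamma t\sqrt n.\tag{11}$$
Taking $\gamma=\varepsilon/3$ in (11) and using (9) gives $\operatorname{Var}[\mathcal S(f_j)]\le Cnt$. Lemma A.3 proves (2).

**The leading term.** Let $f$ be analytic, and include $f$ and $\varphi=|\nabla f|^2$ among the coordinates. If $r/t\to\infty$, then (10) and (11) eventually hold for every fixed $\gamma$. The symbol
$$a'=-\tfrac i4\{a_f,\overline{a_f}\}-a_\varphi$$
vanishes on the zero section, by the computation in (6). Thus (10) gives $\|\operatorname{Op}(a')\Pi\|\le C\gamma+O_\gamma(t^{1/2})$. Since $\gamma$ is arbitrary, this norm tends to zero. By Lemma A.4 and (4), the quantity $D$ for $A=\operatorname{Op}(a_f)$ is
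$$D=t\operatorname{Tr}(\Pi\operatorname{Op}(a_\varphi)\Pi)+o(nt)=t\sum_z|\nabla f(z)|^2+o(nt).$$
Lemma A.1 and (11) give (3) for $f$. Lemma A.3 extends it to $C^1(\mathcal M)$. ∎

## Appendix B. Proofs from Section 3

Write $\widetilde Q=I-\widetilde\Pi$. Under the hypotheses of Lemma A.2, we have $\|\widetilde\Pi-\Pi\|_{\rm HS}\le t\sqrt{2n}$, and hence
$$\|Qf\Pi-\widetilde Qf\widetilde\Pi\|_{\rm HS}\le3t\sqrt n\,\|f\|_\infty.\tag{12}$$

### B.1 Proof of Theorem 3.1

If $\tau<\log(1/t)$, Theorem 2.2 gives a stronger bound. Assume $\tau\ge\log(1/t)$. Normalize $f$ so that $[f]_1\le1$ and $0\le f\le d_0:=\operatorname{diam}\mathcal M$.

If $|f(z)-s|>\rho$, then $\mathbf 1_{\{f>s\}}$ is constant on the support of $\tilde p_z$, so $\widetilde Q\mathbf 1_{\{f>s\}}\tilde p_z=0$. The contraction $\widetilde Q\mathbf 1_{\{f>s\}}\widetilde\Pi$ therefore has rank at most
$$n(s)=\#\{z\in\mathcal Z:|f(z)-s|\le\rho\}.$$
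Since $f=\int_0^{d_0}\mathbf 1_{\{f>s\}}\,ds$, the Cauchy–Schwarz inequality gives
$$\|\widetilde Qf\widetilde\Pi\|_{\rm HS}^2\le d_0\int n(s)\,ds\le2d_0n\rho .$$
Now use $\rho=C_\rho t/r$, estimate (12), and $t^2\le t/r$. ∎

### B.2 A periodic model

We first construct a metric adapted to a single scale. It is designed so that many plane waves nearly belong to $H$, while their neighbors in frequency are nearly orthogonal to $H$.

Let $\mathcal Z_N\subset\mathbb T^2$ be the square grid of spacing $\pi/N$, so that $n=4N^2$. Put $T=tN^2$ and
$$e_{k,q}(x,y)=(2\pi)^{-1}e^{i(kx+(q-2N)y)}.$$

**Lemma B.1.** *Suppose that $N\to\infty$, $T/\log N\to\infty$ and $T/N\to0$. Put $J=\lfloor c_0T/\log T\rfloor$, where $c_0>0$ is a small absolute constant. For large $N$, there are distinct integers $k_1,\dots,k_J\in(0,N/2)$ and a real function $V(x)$ with the following properties.*

*(i) $V$ has period $2\pi/N$ and mean zero, and $V\to0$ in $C^\infty$.*

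*(ii) Let $\Pi^0$ be the projection for the centers $\mathcal Z_N$ and the metric $g^0=(1+V(x))(dx^2+dy^2)$. For $1\le\alpha\le J$ and all integers $q\in[0.96N,0.98N]$,*
$$\|(I-\Pi^0)e_{k_\alpha+1,q}\|+\|\Pi^0e_{k_\alpha,q}\|\le Ce^{-0.08T}.$$

*Proof.* **Choice of the metric.** Since $J=o(N)$, we can choose the $k_\alpha$ at mutual distances at least $N/(100J)$, with $k_\alpha$ and $k_\alpha+1$ in $[0.02N,0.04N]$. Let $l$ range over $1,3,\dots,2J+1$. Partial fractions in $4\xi^2$ give
$$R_0(\xi):=\frac{\prod_\alpha(4\xi^2-4k_\alpha^2/N^2)}{\prod_l(l^2-4\xi^2)}=\sum_l\frac{b_l}{l^2-4\xi^2},\qquad|b_l|\le(2J+1)^{2J}.$$
At $\xi=(k_\alpha+1)/N$, one factor in the numerator has modulus at least $c/N$, and the others have modulus at least $c/J$. Thus $|R_0(\xi)|\ge N^{-1}e^{-CJ\log J}$ there. Set
$$\epsilon=e^{-0.6T},\qquad v_l=\frac{\epsilon\,b_l}{\sum_{l'}|b_{l'}|},\qquad V(x)=\sum_lv_l\cos(lNx),\qquad R(\xi)=\sum_l\frac{v_l}{l^2-4\xi^2}.$$
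For small $c_0$ and large $N$,
$$R(k_\alpha/N)=0,\qquad|R((k_\alpha+1)/N)|\ge e^{-0.65T}.\tag{13}$$
Also $\|V^{(p)}\|_\infty\le\epsilon N^{2p}\to0$ for each $p\ge0$, which proves (i).

**Decomposition by translations.** The translations by $(2\pi/N,0)$ and $(0,\pi/N)$ preserve $g^0$ and $\mathcal Z_N$. Their joint eigenspaces, which we call *sectors*, are mutually orthogonal and invariant under $L$ and $\Pi^0$. Fix $k\in\{k_\alpha,k_\alpha+1\}$ and $q$ as in (ii), and put $\xi=k/N$, $\eta=q/N$.

Use the variables $(X,Y)=(Nx,Ny)$ on the cell $[0,2\pi]\times[0,\pi]$. The sector containing $e_{k,q}$ is spanned by the plane waves with frequencies in $(\xi+\mathbb Z)\times(\eta+2\mathbb Z)$. On it, $tL$ becomes $T(1+V)^{-1}(-\Delta_{X,Y})$. The three lowest eigenvalues $E_1<E_2<E_3$ of $-\Delta_{X,Y}$ correspond to the frequencies
$$(\xi,\eta),\qquad(\xi,\eta-2),\qquad(\xi-1,\eta).$$
They satisfy
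$$E_2-E_1\ge0.08,\qquad0.76\le E_3-E_2\le0.88,\qquad E_4-E_3\ge0.08.\tag{14}$$
Let $w_1,w_2,w_3$ be these plane waves, normalized to equal $1$ at the origin. Then $w_2$ is a multiple of $e_{k,q}$.

**Perturbation of the eigenfunctions.** By the min–max principle, the perturbed eigenvalues are $E_j'=E_j(1+O(\epsilon))$. Let $\phi_j$ be corresponding orthogonal eigenfunctions. For $j\le3$, let $P^\perp$ project onto the orthogonal complement of $w_j$ for the flat inner product. The eigenvalue equation gives
$$(-\Delta-E_j')P^\perp\phi_j=E_j'P^\perp(V\phi_j).$$
By (14), $(-\Delta-E_j')^{-1}P^\perp$ is uniformly bounded from $L^2$ to $H^2\subset L^\infty$. We can therefore normalize $\phi_j=w_j+P^\perp\phi_j$ and obtain, in $L^\infty$,
$$\phi_j=w_j+E_j(-\Delta-E_j)^{-1}P^\perp(Vw_j)+O(\epsilon^2).$$
The constants are absolute, since only $\|V\|_\infty\le\epsilon$ was used. For $j=1,2$, the first-order term is
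$$E_j\,w_j\sum_l\frac{v_l}2\left(\frac{e^{ilX}}{l(l+2\xi)}+\frac{e^{-ilX}}{l(l-2\xi)}\right).$$

The centers form two orbits, represented by $(X,Y)=(0,0)$ and $(\pi,0)$. Define
$$\ell^\pm(\phi)=\tfrac12\big(\phi(0,0)\pm e^{-i\pi\xi}\phi(\pi,0)\big).$$
Since every $l$ is odd,
$$\begin{aligned}(\ell^+,\ell^-)(\phi_j)&=(1,E_jR(\xi))+O(\epsilon^2),\qquad j=1,2,\\ (\ell^+,\ell^-)(\phi_3)&=(0,1)+O(\epsilon).\end{aligned}\tag{15}$$

**The range of the projection.** Expanding the heat kernel shows that the part of the range of $\Pi^0$ in this sector consists of the functions
$$u_\ell=\sum_{j\ge1}e^{-TE_j'}\,\overline{\ell(\phi_j)}\,\frac{\phi_j}{\|\phi_j\|^2},\qquad\ell\in\operatorname{span}\{\ell^+,\ell^-\}.$$
Since $T\epsilon\to0$, we have $e^{-TE_j'}\asymp e^{-TE_j}$ for $j\le3$. The eigenvalue equation also gives $\|\phi_j\|_\infty\le C(1+E_j)\|\phi_j\|$. For $\ell$ with bounded coefficients, the terms with $j\ge3$ therefore have total norm $O(e^{-TE_3})$.

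We choose a basis $u^+,u^-$ of this two-dimensional space. Let $u^+=u_{\ell^+}$. By (14) and (15), it makes an angle $O(e^{-0.08T})$ with the line of $\phi_1$. Let $u^-=u_\ell$ for
$$\ell=\ell^--\frac{\ell^-(\phi_1)}{\ell^+(\phi_1)}\,\ell^+.$$
Then (15) gives
$$\ell(\phi_1)=0,\qquad\ell(\phi_2)=(E_2-E_1)R(\xi)+O(\epsilon^2),\qquad\ell(\phi_3)=1+O(\epsilon).$$

If $k=k_\alpha+1$, then $|\ell(\phi_2)|\ge ce^{-0.65T}$ by (13). The angle between $u^-$ and the line of $\phi_2$ is therefore $O(e^{0.65T-0.76T})$. Hence $\|(I-\Pi^0)\phi_2\|\le Ce^{-0.11T}\|\phi_2\|$.

If $k=k_\alpha$, then $|\ell(\phi_2)|\le Ce^{-1.2T}$, whereas $\|u^-\|\ge ce^{-TE_3}$. The component of $u^-/\|u^-\|$ along $\phi_2$ is therefore $O(e^{0.88T-1.2T})$. The corresponding component of $u^+/\|u^+\|$ is $O(e^{-0.08T})$. The two vectors are nearly orthogonal, since $u^-\perp\phi_1$. Hence $\|\Pi^0\phi_2\|\le Ce^{-0.08T}\|\phi_2\|$.

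In both cases $\phi_2=w_2+O(\epsilon)$, which proves (ii). ∎

### B.3 Proof of Theorem 3.2

We first take $m=2$ and place copies of the periodic model in disjoint strips.

**Construction of one metric.** For small $h$, choose an integer $N$ with $0.8\le r(h)N/\pi\le0.85$. The hypotheses on $r(h)$ imply those of Lemma B.1, and also $t/r\to0$.

Consider metrics $(1+W)(dx^2+dy^2)$ with $\|W\|_{C^2}\le1/10$. In each of them, $\mathcal Z_N$ has minimal distance greater than $0.94\pi/N$ and covering radius less than $0.75\pi/N$. It is therefore maximally $r(h)$-separated. The constants in (5) and in volume comparison are uniform over these metrics, so we use one value of $C_\rho$ for all of them.

Choose intervals $I_j\subset\mathbb T$ of lengths $\omega_j$ whose concentric dilates $5I_j$ are disjoint. Let $\chi_j$ be smooth, supported in $5I_j$, and equal to $1$ on $3I_j$. Put $\delta=Ce^{-0.08T}+t$, with $C$ from Lemma B.1. Given $0<\varepsilon_0\le1/10$, choose $h_j\to0$ so rapidly that the corresponding quantities satisfy
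$$\|\chi_j(y)V_j(x)\|_{C^{j+2}}\le2^{-j}\varepsilon_0,\qquad\rho_j+\delta_j\le\frac{\omega_j}{10j},\qquad\omega_j\log(h_j/r_j)\ge j.\tag{16}$$
Then
$$g=\Big(1+\sum_j\chi_j(y)V_j(x)\Big)(dx^2+dy^2)$$
is smooth. Omitting finitely many terms makes it as close to the flat metric in $C^\infty$ as desired.

**Transfer from the model.** Fix a large $j$ and drop it from the notation. Let $S=\mathbb T\times I$, and mark objects of the model metric $g^0$ with a superscript $0$. The two metrics agree on $\mathbb T\times3I$, so Lemma A.2(iii) gives
$$\mathbf 1_S\tilde p_z=\mathbf 1_S\tilde p_z^0\qquad\text{for every center }z.$$
Call $z$ a *boundary center* if its Euclidean distance from $\partial S$ is at most $2\rho$. These centers occupy $O(\rho N)$ horizontal rows of the grid. For every other center, $\tilde p_z$ and $\tilde p_z^0$ are either equal and supported in $S$, or both vanish on $S$.

Let $U_\alpha$ be the span of the $e_{k_\alpha+1,q}$ with $q\in[0.96N,0.98N]$. Over all $\alpha$ and $q$, these vectors lie in distinct sectors and are orthonormal in $L^2(g^0)$. The same is true of the $e_{k_\alpha,q}$. For $u\in U_\alpha$, put
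$$v=\widetilde\Pi^0u=\sum_zc_z\tilde p_z^0,\qquad w=\widetilde Q^0(e^{-ix}u).$$
Lemmas B.1 and A.2(iii) give
$$\|v-u\|\le\delta\|u\|,\qquad\|w-e^{-ix}u\|\le\delta\|u\|.$$

Let $U_\alpha'\subset U_\alpha$ be the subspace defined by
$$c_z=0\quad\text{and}\quad\langle\mathbf 1_Sw,\tilde p_z^0\rangle=0\qquad\text{for every boundary center }z.$$
Translation by $(2\pi/N,0)$ acts on $U_\alpha$ as a scalar, preserves $S$, and permutes the linearly independent functions $\tilde p_z^0$. Each row consists of two orbits of this translation, so it imposes at most four linear conditions. Hence $U_\alpha'$ has codimension at most $C\rho N$.

For $u\in U_\alpha'$, the support properties above give $\mathbf 1_Sv\in\widetilde H$ and $\mathbf 1_Sw\perp\widetilde H$. If $\|u\|=1$, it follows that
$$\big\|\widetilde Qe^{-ix}\widetilde\Pi\mathbf 1_Su-e^{-ix}\mathbf 1_Su\big\|\le\|\widetilde Q\mathbf 1_Su\|+\|\widetilde\Pi e^{-ix}\mathbf 1_Su\|\le2\delta.$$
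In particular,
$$\|\widetilde Qe^{-ix}\widetilde\Pi\mathbf 1_Su\|^2\ge\|\mathbf 1_Su\|^2-4\delta.\tag{17}$$

**The variance.** The volume density of $g^0$ is independent of $y$, so $\|\mathbf 1_Se_{k,q}\|^2=\omega/2\pi$. Since $\dim U_\alpha\ge N/100$, the sum of $\|\mathbf 1_Su\|^2$ over an orthonormal basis of $U_\alpha'$ is at least $\omega N/(200\pi)-C\rho N$.

Multiplication by $\mathbf 1_S$ is a contraction from $L^2(g^0)$ to $L^2(g)$. Summing (17) over orthonormal bases of the mutually orthogonal spaces $U_\alpha'$, and using (16), we obtain
$$\|\widetilde Qe^{-ix}\widetilde\Pi\|_{\rm HS}^2\ge JN\Big(\frac{\omega}{200\pi}-C\rho-4\delta\Big)\ge c\,\omega JN.$$
Here $JN\asymp nh^2/(r\log(h/r))$, so $\omega JN\to\infty$ by (16). The error in (12) is $O(tN)=o(1)$. Therefore
$$\operatorname{Var}[\mathcal S_j(\cos x)]+\operatorname{Var}[\mathcal S_j(\sin x)]=\|Qe^{-ix}\Pi\|_{\rm HS}^2\ge c'j\,\frac{n_jh_j^2}{r_j\log^2(h_j/r_j)}.$$
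Along a subsequence, one of the two observables satisfies the asserted bound.

For $m>2$, take the product of $g$ with the flat metric on $\mathbb T^{m-2}$, and use the grid of spacing $\pi/N$. The projection is a tensor product. By (1), both $n$ and the variance of a function of $x_1$ are multiplied by $(2N)^{m-2}$, so the same inequality holds. ∎
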